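# The Critical Discount Factor of Policy Evaluation with Belief Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for diffusion policy evaluation in decentralized POMDPs require a regularizer. Kayaalp, Ghadieh and Sayed asked whether it can be removed, possibly under further assumptions. In this work, we study the question in the weak-signal regime, where local beliefs are arbitrarily close to the centralized posterior. We show that every network has a critical discount factor, given exactly by a Jacobi matrix built from its return probabilities. Below this value, the unregularized algorithm is stable on every weak-signal model with action-independent dynamics. Above it, the algorithm can diverge exponentially, although it is on-policy, the value function is exactly representable, and the centralized baseline is stable. On large sparse networks, the critical value is asymptotically at most the second eigenvalue modulus of the combination matrix, so fast mixing is harmful. Stability at all discount factors requires every agent to be linked to half of the network, and the fraction one half is optimal. We also find the threshold for action-dependent dynamics when the weights are positive semidefinite and the neighborhoods are distinct.

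## I. INTRODUCTION

Linear temporal-difference (TD) learning is stable when it is run on-policy [3]. This remains true when agents who observe the state average their parameters over a network [7], [8]. In that setting, the graph affects rates and admissible step sizes, but it does not decide whether learning is stable.

Kayaalp, Ghadieh and Sayed [1] extended networked TD learning to hidden states. Their agents pool beliefs with their neighbors and use the pooled beliefs in place of states. They proved that the learned parameters stay near those of a centralized baseline, provided that a sufficiently large ridge penalty is added. Their concluding section asks whether bounds can be obtained without the penalty, perhaps under more assumptions on the model.

The natural additional assumption is that the local beliefs are accurate. On a fixed network, the belief error bound of [1] tends to zero as the observations, and the effects of actions, become weak. One might therefore expect the regularizer to be unnecessary in this regime. We show that this is true only up to a discount factor that is determined by the network.

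**Contributions.**

- Theorem 1 identifies the exact critical discount factor $\gamma^\star(C)$ of every combination matrix $C$, for dynamics that do not depend on actions. The divergent examples use the belief vector itself as the feature, as in the experiments of [1]. No choice of the likelihood exponent avoids them.
- Theorem 2 and its corollaries relate the threshold to the graph. Large sparse networks satisfy $\min_k c_{kk}\le\gamma^\star\le\lambda_2+o(1)$, and both bounds are asymptotically attained. The equality $\gamma^\star=1$ forces minimum degree at least $K/2$, whatever the weights. On quasi-random graphs of density $q\le 1/2$, the threshold tends to $2\sqrt{q(1-q)}$.
- Theorem 3 treats dynamics that depend on actions. For positive semidefinite $C$ with distinct neighborhoods, the threshold is the smallest nonzero eigenvalue of $C$, and two hidden states suffice for divergence.

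**Paper Organization.** Sec. II discusses related work, and Sec. III recalls the algorithm. Sec. IV defines the weak-signal regime. Sec. V states the results, and Sec. VI evaluates them on two networks. All proofs are in the Appendix.

## II. OTHER RELATED WORK

Divergence of off-policy TD learning is classical [3], [4], and ridge penalties have been studied as a remedy [11]. The closest mechanism to ours appears in model-based planning. Sutton et al. [5] showed that the stability of TD updates with model-predicted targets is tied to a numerical radius, and Wan et al. [6] reported divergence of such updates. In those works, the designer chooses the distribution of training features. Here the model is exact, and the distribution is generated by the agents' own filter along one trajectory. The task is to determine which distributions a given network can produce.

The belief recursion comes from [2], which bounds its distance to the Bayesian filter. Later work on actor-critic methods with social learning [10] uses an inner loop of belief updates to approach the fully observed algorithm. Kara [9] proves convergence of linear TD learning for ergodic non-Markov inputs when the target is evaluated at the next input. That result does not cover [1], whose target is evaluated at a prediction made before the next pooling step. We know of no earlier characterization of the networks on which the algorithm of [1] is stable.

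Two of our tools are standard. We average over blocks of iterations, as in the multi-step analysis of [7], and we use the chain-sequence description of positive Jacobi matrices [12].

**Notation.** The norm $\|\cdot\|$ is the Euclidean or spectral norm. The all-ones vector is $\mathbb 1$, and $\mathcal Z=\{z\in\mathbb R^S:\mathbb 1^{\mathsf T}z=0\}$. The Dobrushin coefficient $\kappa$ of a column-stochastic matrix $T$ is the least constant with $\|Tz\|_1\le\kappa\|z\|_1$ on $\mathcal Z$. An unsubscripted $c$ is a positive constant that may change from line to line.

## III. PRELIMINARIES

### A. Diffusion Policy Evaluation

There are $K$ agents with finite action sets. The combination matrix $C=[c_{\ell k}]$ is symmetric, doubly stochastic and primitive. Its second largest eigenvalue modulus is $\lambda_2<1$. We write $\mathcal N_k=\{\ell:c_{\ell k}>0\}$ and $d_k=|\mathcal N_k|$.

A hidden state $s_i$ takes one of $S$ values. Under the joint action $a$, it moves according to a column-stochastic matrix $T^a$. Given $s_i$, the agents independently observe $\xi_{k,i}\sim L_k(\cdot|s_i)$. The rewards $r_{k,i}\in[0,1]$ are drawn from a law that depends on $(s_i,a_i,s_{i+1})$.

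In [1, Algorithm 2], agent $k$ uses an exponent $\beta>0$ and computes

$$
\mu_{k,i}(s)\propto\prod_{\ell}\big[L_\ell(\xi_{\ell,i}|s)^\beta\,\eta_{\ell,i}(s)\big]^{c_{\ell k}},\qquad a_{k,i}\sim\pi_k(\cdot|\mu_{k,i}),\qquad \eta_{k,i+1}=T_k^{a_i}\mu_{k,i}. \tag{1}
$$

The local model $T_k^a$ averages out the actions that agent $k$ does not see. Its column $s'$ is the expectation of column $s'$ of $T^a$ when each $a_\ell$, $\ell\notin\mathcal N_k$, is redrawn independently from $\pi_\ell$ evaluated at the point mass on $s'$.

With features $\phi(\mu)\in\mathbb R^M$, discount factor $\gamma\in(0,1)$, step size $\alpha$ and penalty $\rho$, the parameters follow

$$
w_{k,i+1}=\sum_\ell c_{\ell k}\Big[\big((1-2\rho\alpha)I-\alpha H_{\ell,i}\big)w_{\ell,i}+\alpha\,r_{\ell,i}\,\phi(\mu_{\ell,i})\Big], \tag{2}
$$

where

$$
H_{k,i}=\phi(\mu_{k,i})\big(\phi(\mu_{k,i})-\gamma\phi(\eta_{k,i+1})\big)^{\mathsf T}.
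$$

The network centroid is $w_{c,i}=\frac1K\sum_kw_{k,i}$.

### B. The Baseline and the Known Guarantee

The baseline [1, Algorithm 3] runs the exact Bayesian filter on all observations and on the same actions. It updates a single parameter $w_i^\star$ by the one-agent version of (2), using the average reward.

Suppose that $\phi$ is bounded by $B_\phi$ and is $L_\phi$-Lipschitz. For $\rho\ge0.75\gamma B_\phi L_\phi$, Theorems 2 and 3 of [1] give, in the long run,

$$
\tfrac1K\textstyle\sum_k\mathbb E\|w_{k,i}-w_{c,i}\|=O(\alpha),\qquad \mathbb E\|w_{c,i}-w_i^\star\|=O(B_{\rm TV}).
$$

Here $B_{\rm TV}$ is their bound on the expected belief error. For a fixed network, exponent and mixing rate, it is $O(\sqrt{B+\tau})$. The constant $B$ bounds $|\log L_k|$, and $\tau$ bounds log-ratios between local transition models.

**From now on, $\rho=0$.**

## IV. WEAK-SIGNAL MODELS

We consider families of models indexed by a signal level $\varepsilon\to0$. Everything else in a family is fixed.

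**Assumption 1 (Weak signals).** The transitions and the observation densities on $[0,1]$ are

$$
T^a=T+\varepsilon E^a,\qquad L_k(\xi|s)=1+\varepsilon g_k(\xi,s).
$$

The matrix $T$ is irreducible, with $\kappa<1$ and stationary law $\omega$. Each $E^a$ has columns in $\mathcal Z$ and vanishes where $T$ does. Each $g_k$ is bounded and integrates to zero in $\xi$. The state and all filters start from the prior $\omega$. Either all $E^a$ vanish, in which case the family is called *passive*, or the policies are Lipschitz in the belief. ∎

Passive families allow arbitrary policies and action-dependent rewards. For small $\varepsilon$, every family meets the modeling conditions of [1] with $B,\tau=O(\varepsilon)$. Hence $B_{\rm TV}\to0$.

Write $T_k^a=T+\varepsilon E_k^a$. The first-order effect of an observation on the belief, and its covariance, are

$$
\nu_k(\xi)(s)=\omega(s)\Big(g_k(\xi,s)-\sum_{s'}\omega(s')g_k(\xi,s')\Big),\qquad Q_k=\int_0^1\nu_k(\xi)\nu_k(\xi)^{\mathsf T}d\xi .
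$$

**Assumption 2 (Features).** The map $\phi$ is Lipschitz on the simplex and differentiable at $\omega$, with derivative $D$. Moreover,

$$
\phi(\omega)\phi(\omega)^{\mathsf T}+\sum_{k}\sum_{j\ge0}DT^jQ_k(DT^j)^{\mathsf T}\succ0. \tag{3}
$$

Condition (3) is the usual linear independence of the features, taken to first order in $\varepsilon$. A *family* will always satisfy both assumptions.

The phrase "for small $\varepsilon$ and $\alpha$" means for all $0<\varepsilon<\varepsilon_0$ and $0<\alpha<\alpha_0(\varepsilon)$. These thresholds may depend on the family and on $C,\beta,\gamma$. A family is **stable** if, for small $\varepsilon$ and $\alpha$ and all initial parameters,

$$
\limsup_{i\to\infty}\tfrac1K\textstyle\sum_k\mathbb E\|w_{k,i}-w_{c,i}\|\le c\,\alpha,\qquad \displaystyle\limsup_{i\to\infty}\mathbb E\|w_{c,i}-w_i^\star\|\le c,
$$

where $c$ does not depend on $\alpha$ or on the initial parameters. It is **divergent** if, for small $\varepsilon$ and $\alpha$ and all initial parameters,

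$$
\liminf_{i\to\infty}\ \tfrac1i\log\mathbb E\|w_{c,i}-w_i^\star\|>0 .
$$

## V. MAIN RESULTS

We first reduce stability to a property of one matrix. We then determine when the network guarantees that property.

### A. Reduction to the Mean Matrix

Let $x_{k,i}=(\mu_{k,i}-\omega)/\varepsilon$ and $y_{k,i}=(\eta_{k,i}-\omega)/\varepsilon$, and put $\bar H_i=\frac1K\sum_kH_{k,i}$. Let $X_i$ consist of $s_i$ and the priors of all agents and of the baseline at time $i$. Let $\mathcal F_i$ be the history up to and including $X_i$.

**Lemma 1 (Linearization and averaging).** *For small $\varepsilon$, the vectors $x_{k,i}$ and $y_{k,i}$ are bounded uniformly in $i$ and $\varepsilon$. With uniform remainders,*

$$
x_{k,i}=\sum_\ell c_{\ell k}\big(y_{\ell,i}+\beta\nu_\ell(\xi_{\ell,i})\big)+O(\varepsilon),\qquad y_{k,i+1}=Tx_{k,i}+E_k^{a_i}\omega+O(\varepsilon). \tag{4}
$$

*On this bounded region, the chain $X_i$ has a unique invariant law. If $A$ is the mean of $\bar H_i$ under that law, then*

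$$
\mathbb E\Big[\big\|\tfrac1n\textstyle\sum_{j=i}^{i+n-1}\bar H_j-A\big\|^2\,\Big|\,\mathcal F_i\Big]\le c/n . \tag{5}
$$

*The same holds for the baseline, viewed as a one-agent network with $\sum_\ell\nu_\ell$ in place of $\beta\nu_\ell$ and $E^a$ in place of $E_k^a$.*

*Proof.* See Appendix A. ∎

**Lemma 2 (Mean-matrix criteria).** *Fix a small $\varepsilon$. The following hold for small $\alpha$ and all initial parameters.*

*(a) If $A+A^{\mathsf T}\succ0$, then $\limsup_i\mathbb E\|w_{k,i}\|^2\le c$ and $\limsup_i\mathbb E\|w_{k,i}-w_{c,i}\|\le c\alpha$ for every $k$.*

*(b) Suppose that the rewards are uniform on $[0,1]$, mutually independent, and independent of the states, observations and actions. If $A$ has an eigenvalue with negative real part, then $\mathbb E\|w_{c,i}\|$ grows exponentially. If also $M=1$, then $|w_{c,i}|$ grows exponentially almost surely.*

*Proof.* See Appendix B. ∎

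**Lemma 3 (Stability of the baseline).** *For every family and every $\gamma<1$, we have $\limsup_i\mathbb E\|w_i^\star\|^2\le c$ for small $\varepsilon$ and $\alpha$.*

*Proof.* See Appendix F. ∎

Any divergence is therefore caused by decentralization.

### B. The Critical Discount Factor

Consider the return probabilities $p_{\ell,n}=[C^{2n}]_{\ell\ell}$, and define

$$
\frac1{\gamma_\ell}=\sup_{u\ne0}\frac{\sum_{n\ge1}p_{\ell,n}u_nu_{n+1}}{\sum_{n\ge1}p_{\ell,n}u_n^2},\qquad \gamma^\star(C)=\min_\ell\gamma_\ell . \tag{6}
$$

The supremum is over finitely supported real sequences. Rescaling $u_n$ by $\sqrt{p_{\ell,n}}$ shows that $1/\gamma_\ell=\|J_\ell\|$. Here $J_\ell$ is the infinite Jacobi matrix with zero diagonal and off-diagonal entries $\frac12\sqrt{p_{\ell,n}/p_{\ell,n+1}}$, $n\ge1$. These entries are bounded and at least $1/2$, so $0<\gamma^\star\le1$.

**Theorem 1 (Exact threshold for passive dynamics).** *Fix any $C$ and any $\beta>0$.*

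*(a) If $\gamma<\gamma^\star(C)$, every passive family is stable.*

*(b) If $\gamma>\gamma^\star(C)$, there is a divergent passive family with $\phi(\mu)=\mu$. Its transition matrix is positive, its Dobrushin coefficient can be chosen arbitrarily small, and its value function is exactly representable. With a suitable single linear feature in the same environment, $|w_{c,i}-w_i^\star|$ grows exponentially almost surely.*

*Proof.* See Appendix C. ∎

Formula (6) has a simple interpretation. After $n$ pooling steps, an observation of agent $\ell$ is spread over the network with total squared weight $p_{\ell,n}$. The TD target advances the effect of this observation to age $n+1$ without pooling it, so it still carries weight $p_{\ell,n}$. In the beliefs at which updates take place, age $n+1$ carries only the weight $p_{\ell,n+1}$. Belief sharing thus creates an off-policy mismatch over the ages of observations. Weakening the signal scales both weights equally, so the mismatch survives as $B_{\rm TV}\to0$.

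### C. Dependence on the Network

**Theorem 2 (Bounds on the threshold).**

*(a) For every agent $\ell$ and every integer $N\ge1$,*

$$
\max\{c_{\ell\ell},\,d_\ell^{-1/2}\}\le\sqrt{p_{\ell,2}/p_{\ell,1}}\le\gamma_\ell\le\Big[4\Big(\frac{d_\ell}K+\lambda_2^{2N}\Big)\Big]^{1/(2N)} .
$$

*(b) If $\gamma_\ell=1$, then $K\sum_kc_{\ell k}^2\le2$, and hence $d_\ell\ge K/2$. Conversely, $K\sum_kc_{\ell k}^2\le2-4\lambda_2^2$ implies $\gamma_\ell=1$.*

*(c) Consider $d$-regular networks with weights $1/d$, such that $d/K\to q\in(0,1]$ and $\lambda_2\to0$. If $q\le1/2$, then $\gamma^\star\to2\sqrt{q(1-q)}$. If $q>1/2$, then $\gamma^\star=1$ eventually. Such networks exist for every $q$.*

*Proof.* See Appendix D. ∎

Thus, if even one agent hears fewer than half of the agents, no choice of weights is safe for all discount factors. Part (c) shows that one half cannot be replaced by a larger fraction.

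**Corollary 1 (Sparse networks).** *Along any sequence of networks with $\min_kd_k/K\to0$,*

$$
\min_kc_{kk}\le\gamma^\star(C)\le\lambda_2+o(1).
$$

*For every $\theta\in[0,1)$, there is such a sequence along which $\min_kc_{kk}$, $\gamma^\star$ and $\lambda_2$ all tend to $\theta$.*

*Proof.* See Appendix E. ∎

The bounds of [1] improve as $\lambda_2$ decreases. Without regularization, a large sparse network must instead keep its spectral gap below about $1-\gamma$. Corollary 1 also gives a design rule for passive families that works on every graph: choose all self-weights larger than $\gamma$.

Repeating the geometric averaging $m$ times per iteration replaces $C$ by $C^m$ in (1). The next result shows that a few such rounds can make matters worse.

**Corollary 2 (Several pooling rounds).** *Let $\Delta=\max_kd_k$. Then*

$$
\gamma^\star(C^m)\le2\sqrt{\Delta^m/K+\lambda_2^{2m}} .
$$

*The equality $\gamma^\star(C^m)=1$ requires $\Delta^m\ge K/2$, and it holds if $(K+4)\lambda_2^{2m}\le1$.*

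*Proof.* See Appendix E. ∎

On large bounded-degree expanders, the threshold therefore first falls exponentially in $m$. It reaches one only after $\Theta(\log K)$ rounds.

### D. Action-Dependent Dynamics

Let $\sigma(C)$ be the smallest modulus of a nonzero eigenvalue of $C$.

**Theorem 3 (Threshold for controlled dynamics).** *Fix any $C$ and any $\beta>0$.*

*(a) If $\gamma<\sigma(C)$, every family is stable.*

*(b) Suppose that the sets $\mathcal N_k$ are pairwise distinct and that $C$ has an eigenvalue in $(0,\gamma)$. Then there is a divergent family with two states, two actions per agent, and $\phi(\mu)=\mu$.*

*In particular, for positive semidefinite $C$ with distinct neighborhoods, the threshold is exactly $\sigma(C)$.*

*Proof.* See Appendix F. ∎

An observation enters the network at a single agent. The errors of the local transition models, by contrast, can be aligned with any eigenvector of $C$. This accounts for the difference between the two thresholds.

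## VI. WORKED EXAMPLES

For $\gamma>0$, the pivots in the Gaussian elimination of $I-\gamma J_\ell$ are

$$
t_1=1,\qquad t_{n+1}=1-\frac{\gamma^2b_n}{4t_n},\qquad b_n=\frac{p_{\ell,n}}{p_{\ell,n+1}}\ge1. \tag{7}
$$

Appendix D shows that $\gamma\le\gamma_\ell$ if and only if all pivots are positive.

**Sensor grid.** Take a square torus of side at least 9, with weight $1/5$ on each agent and on its four neighbors. Counting walks gives

$$
(p_{\ell,1},\dots,p_{\ell,4})=\Big(\frac15,\ \frac{61}{5^4},\ \frac{1001}{5^6},\ \frac{18733}{5^8}\Big).
$$

At $\gamma=0.95$, we get $(t_2,t_3,t_4)\approx(0.538,\,0.361,\,0.164)$. Since $t_4<\gamma^2/4$, the pivot $t_5$ is negative. Together with Theorem 2(a), this gives $0.69<\gamma^\star<0.95$.

**Ring.** Take an even $K\ge8$ and weights $(\frac14,\frac12,\frac14)$. Then $p_{\ell,1}=3/8$ and $p_{\ell,2}=35/128$, so Theorem 2 gives $0.85<\gamma^\star<1$. The eigenvalues of $C$ are $\cos^2(\pi j/K)$. By Theorem 3, allowing actions to affect the state lowers the threshold to exactly $\sin^2(\pi/K)$.

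## VII. CONCLUDING REMARKS

We determined when the regularizer of [1] can be dropped in the weak-signal regime. Accurate beliefs are not sufficient. The discount factor must also lie below a threshold set by the network.

The results have three limitations. First, the positive statements give boundedness and $O(\alpha)$ agreement, with constants that depend on the model and on $\varepsilon$. They do not cover strong signals or the boundary value of $\gamma$. Second, for controlled dynamics, the exact threshold remains open for general indefinite weights and for repeated neighborhoods. Third, the lower bounds concern the algorithm of [1]. If the target $\phi(\eta_{k,i+1})$ is replaced by $\phi(\mu_{k,i+1})$, the stationarity argument of [3], [9] makes $A+A^{\mathsf T}$ positive semidefinite on every network.

## APPENDIX

### A. Proof of Lemma 1

Since $\omega>0$, the pooling map in (1) is smooth in the priors and the likelihood values near $\omega$ and $1$. Before normalization, it equals

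$$
\omega(s)\Big[1+\varepsilon\sum_\ell c_{\ell k}\Big(\frac{y_{\ell,i}(s)}{\omega(s)}+\beta g_\ell(\xi_{\ell,i},s)\Big)+O(\varepsilon^2)\Big].
$$

Normalizing gives (4) whenever $\max_k\|y_{k,i}\|_1\le b$, with remainders that depend on $b$. Consequently,

$$
\max_k\|y_{k,i+1}\|_1\le\kappa b+c_0+O_b(\varepsilon),
$$

where $c_0$ does not depend on $b$. For $b=(c_0+1)/(1-\kappa)$ and small $\varepsilon$, the region is invariant. The same calculation applies to the baseline.

On this compact region, use the metric $\operatorname{dist}(X,X')=\mathbf 1\{s\ne s'\}+\Delta_\eta$, where $\Delta_\eta$ is the largest $\ell_1$ distance between corresponding priors. We couple two copies of one step, using maximal couplings for the observations, then the actions, and then the next states. Write $\mathrm{dist}$ for the initial distance.

- The observations differ with probability $O(\varepsilon)\mathbf 1\{s\ne s'\}$.
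- For equal observations, the derivative of the pooling map in the priors is within $O(\varepsilon)$ of averaging by $C$. Hence the largest $\ell_1$ distance $\Delta_\mu$ between posteriors satisfies $\mathbb E\Delta_\mu\le\Delta_\eta+O(\varepsilon)\,\mathrm{dist}$.
- In a passive family, the actions are irrelevant. Otherwise they differ with probability $O(\mathrm{dist})$, and a difference changes every transition matrix by $O(\varepsilon)$.

It follows that the next states differ with probability at most $\kappa\mathbf 1\{s\ne s'\}+O(\varepsilon)\,\mathrm{dist}$. The next priors are at expected distance at most $\kappa\Delta_\eta+O(\varepsilon)\,\mathrm{dist}$. For small $\varepsilon$, the kernel thus contracts the Wasserstein distance by some $\bar\kappa<1$, and it has a unique invariant law.

The same coupling shows that $\mathbb E[\bar H_i|\mathcal F_i]$ is a Lipschitz function of $X_i$. Therefore

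$$
\|\mathbb E[\bar H_j|\mathcal F_i]-A\|\le c\,\bar\kappa^{\,j-i}\qquad(j\ge i).
$$

Each $\bar H_j$ is bounded and $\mathcal F_{j+1}$-measurable. The cross terms in the squared Frobenius norm of the sum in (5) therefore decay geometrically, which proves (5). The same argument applies to the TD matrix of the baseline. ∎

### B. Proof of Lemma 2

Stack the parameters into $W_i$, and their deviations from the centroid into $\widetilde W_i$. For stacked vectors, use the normalized norm

$$
\|W\|^2=\tfrac1K\textstyle\sum_k\|w_k\|^2=\|w_c\|^2+\|\widetilde W\|^2 .
$$

Put $\chi=1$ for recursion (2), and $\chi=0$ for its homogeneous version with zero rewards.

**Block estimate.** Consider $n$ steps with $h=n\alpha\le1$, and put $Y=\|W_i\|+\chi$. Constants below do not depend on $i$, $n$ or $\alpha$. For $0\le j\le n$, boundedness of the coefficients in (2) gives

$$
\|W_{i+j}\|\le cY,\qquad\|w_{c,i+j}-w_{c,i}\|\le chY,\qquad\|\widetilde W_{i+j}\|\le\lambda_2^j\|\widetilde W_i\|+c\alpha Y. \tag{8}
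$$

Averaging (2) over the agents gives

$$
w_{c,j+1}=(I-\alpha\bar H_j)w_{c,j}+O\big(\alpha\|\widetilde W_j\|+\alpha\chi\big).
$$

Summing over the block and using (8), we obtain $w_{c,i+n}=(I-hA)w_{c,i}+e_i$, where

$$
\|e_i\|\le hY\big\|\tfrac1n\textstyle\sum_{j=i}^{i+n-1}\bar H_j-A\big\|+ch\big(h+\tfrac1n\big)Y+ch\chi .
$$

Given $\delta>0$, choose $n$ large and then $\alpha$ small. By (5) and (8),

$$
\mathbb E\big[\|e_i\|^2\big|\mathcal F_i\big]^{1/2}\le h(\delta\|W_i\|+c\chi),\qquad\|\widetilde W_{i+n}\|\le\tfrac12\|\widetilde W_i\|+h(\delta\|W_i\|+c\chi). \tag{9}
$$

**Part (a).** For some $a>0$ and all small $h$, we have $\|I-hA\|\le1-ah$. Let $U_i$ be the sum of the $L^2$ norms of $w_{c,i}$ and $\widetilde W_i$. With $\delta=a/4$, (9) gives

$$
U_{i+n}\le(1-ah/2)U_i+ch .
$$

Hence $\limsup_iU_i\le c$. The agreement bound follows from $\|\widetilde W_{i+1}\|\le\lambda_2\|\widetilde W_i\|+c\alpha(\|W_i\|+1)$.

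**Part (b), homogeneous recursion.** Split $\mathbb R^M=\mathcal U\oplus\mathcal V$ into the invariant subspaces of $A$ for eigenvalues with negative and nonnegative real parts. By the real Jordan form, there are $a>0$ and Euclidean norms $|\cdot|$ on these subspaces such that, for small $h$,

$$
|(I-hA)u|\ge(1+4ah)|u|\quad(u\in\mathcal U),\qquad|(I-hA)v|\le(1+ah)|v|\quad(v\in\mathcal V).
$$

For $w_c=u+v$, put $\Psi(W)=|u|-|v|-\|\widetilde W\|$. With $\chi=0$ and $\delta$ small enough, the errors in (9) change $\Psi$ by at most $ah(|u|+|v|+\|\widetilde W_i\|)$ in conditional mean. Thus

$$
\mathbb E[\Psi(W_{i+n})|\mathcal F_i]\ge(1+2ah)\Psi(W_i).
$$

Start all agents from the same $u\in\mathcal U$ with $|u|=1$. By (8), $\Psi(W_j)\ge1/2$ for $j<n$. Since $\Psi(W)\le c\|w_c\|$, the expected norm of the centroid grows exponentially.

To restate this, let $\mathcal C=C\otimes I$ and $\mathcal H_j=\operatorname{diag}\{H_{k,j}\}_k$. Let $\Gamma_{i,j}$ be the homogeneous solution map from time $j$ to time $i$, and let $\mathcal P$ map a stack to its centroid. We have shown that $\mathbb E\|\mathcal P\Gamma_{i,0}\|$ grows exponentially.

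If $M=1$, then $A<0$, and the homogeneous solution started from $\mathbb 1$ stays positive for small $\alpha$. Concavity of the logarithm and double stochasticity give

$$
\tfrac1K\textstyle\sum_k\log w_{k,i+1}\ge\tfrac1K\sum_k\log w_{k,i}-\alpha\bar H_i-c\alpha^2 .
$$

The averages of $\bar H_i$ tend to $A$ almost surely. Indeed, (5) and the Borel–Cantelli lemma give convergence along the squares, and boundedness fills the gaps. Since $\log w_{c,i}\ge\frac1K\sum_k\log w_{k,i}$, the norm $\|\mathcal P\Gamma_{i,0}\|$ grows exponentially almost surely.

**Part (b), arbitrary initial parameters.** Given the belief trajectory, $w_{c,i}$ is affine in the rewards. With $\mathbf e_k$ the $k$th coordinate vector, the coefficient of $r_{k,j}$ is

$$
G_{k,j}=\alpha\,\mathcal P\Gamma_{i,j+1}\mathcal C\big(\mathbf e_k\otimes\phi(\mu_{k,j})\big),\qquad j<i.
$$

Let $G^{(i)}$ be a coefficient of largest norm. Telescoping gives

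$$
\Gamma_{i,0}=\mathcal C^i-\alpha\sum_{j<i}\Gamma_{i,j+1}\mathcal C\mathcal H_j\mathcal C^j .
$$

For any $W$, the vector $\mathcal H_jW$ is a combination of the vectors $\mathbf e_k\otimes\phi(\mu_{k,j})$, with coefficients bounded by $c\|W\|$. Therefore

$$
\|\mathcal P\Gamma_{i,0}\|\le1+c\,i\,\|G^{(i)}\|. \tag{10}
$$

Condition on the beliefs and on all rewards except the one that multiplies $G^{(i)}$. Then $w_{c,i}$ is uniform on a segment of length $\|G^{(i)}\|$. Hence

$$
\mathbb E\|w_{c,i}\|\ge\tfrac14\mathbb E\|G^{(i)}\|,\qquad\mathbb P\big(\|w_{c,i}\|<i^{-2}\|G^{(i)}\|\big)\le2i^{-2}.
$$

The first inequality and (10) prove growth in expectation. The second, with (10) and the Borel–Cantelli lemma, proves the almost sure claim. ∎

### C. Proof of Theorem 1

We use Lemmas 4 and 5 from Appendix G. Expectations are stationary. In a passive family, $y_{k,i+1}=Tx_{k,i}$. By Lemma 4, the means of $x_{k,i}$ and $y_{k,i+1}$ tend to zero as $\varepsilon\to0$, and

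$$
\frac1K\sum_k\mathbb E\,x_{k,i}(x_{k,i}-\gamma y_{k,i+1})^{\mathsf T}\to R=\Sigma(I-\gamma T^{\mathsf T}),
$$

where

$$
\Sigma=\frac{\beta^2}K\sum_\ell\sum_{n\ge1}p_{\ell,n}\,T^{n-1}Q_\ell(T^{n-1})^{\mathsf T}. \tag{11}
$$

**Part (a).** For a unit vector $w$, put $\bar f=w^{\mathsf T}\phi(\omega)$ and $v=D^{\mathsf T}w$. Since $p_{\ell,n}\ge1/K$, condition (3) gives

$$
\bar f^2+v^{\mathsf T}\Sigma v\ge c_1>0\qquad\text{for all unit }w. \tag{12}
$$

Expanding $\phi$ at $\omega$ yields, uniformly in $w$,

$$
w^{\mathsf T}Aw=(1-\gamma)\bar f^2+\varepsilon^2v^{\mathsf T}Rv+o(\varepsilon)|\bar f|+o(\varepsilon^2). \tag{13}
$$

Let $u_{\ell,n}(\xi)=v^{\mathsf T}T^{n-1}\nu_\ell(\xi)$. This sequence decays geometrically, so the inequality defining $\gamma_\ell$ in (6) applies to it. We obtain

$$
v^{\mathsf T}Rv=\frac{\beta^2}K\sum_\ell\int_0^1\sum_{n\ge1}p_{\ell,n}u_{\ell,n}(u_{\ell,n}-\gamma u_{\ell,n+1})\,d\xi\ \ge\ \Big(1-\frac\gamma{\gamma^\star}\Big)v^{\mathsf T}\Sigma v .
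$$

Since $\gamma^\star\le1$, the first two terms in (13) total at least $(1-\gamma/\gamma^\star)V$, where $V=\bar f^2+\varepsilon^2v^{\mathsf T}\Sigma v$. By (12), $V\ge\max\{\bar f^2,c_1\varepsilon^2\}$, so the remainders in (13) are $o(V)$. Thus $A+A^{\mathsf T}\succ0$ for small $\varepsilon$. Lemmas 2(a) and 3 give stability.

**Part (b).** Choose $\ell$ with $\gamma>\gamma_\ell$, and write $p_n=p_{\ell,n}$. By (6), some sequence $u$ supported on $\{1,\dots,N\}$ satisfies

$$
F(u)=\sum_np_nu_n(u_n-\gamma u_{n+1})<0 .
$$

Fix $0<\vartheta<1/(N+1)$, and scale $u$ so that $|u_n|\le\vartheta^n$.

We construct a chain in which the effect of an observation on two distinguished states traces out $u$. The age of the observation is stored in large blocks of states, which contribute little to Euclidean norms.

The state space consists of disjoint blocks $B_n^+$ and $B_n^-$, for $0\le n\le N$. The blocks $B_0^\pm$ are singletons, and all others have $m$ elements. The law $\omega$ gives mass $1/(2N+2)$ to each block and is uniform within blocks. Let $h_n$ equal $\pm1$ on $B_n^\pm$ and zero elsewhere, and put $h_{N+1}=0$. These vectors are orthogonal to each other, to $\mathbb 1$, and to $\omega$. Define

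$$
T=\omega\mathbb 1^{\mathsf T}+\frac12\sum_{n=1}^N\Big(\frac\vartheta m\,h_{n+1}+\vartheta^{-n}u_{n+1}h_0\Big)h_n^{\mathsf T}.
$$

The columns of $T$ sum to one, and $T\omega=\omega$. Moreover,

$$
|T_{ss'}-\omega(s)|\le(N+1)\vartheta\,\omega(s).
$$

Hence $T$ is positive, and $\kappa\le(N+1)\vartheta$ can be made arbitrarily small. For $1\le n\le N$, the vectors

$$
z_n=\frac{\vartheta^n}m\,h_n+u_nh_0
$$

satisfy $Tz_n=z_{n+1}$, with $z_{N+1}=0$.

Every positive semidefinite $Q$ with range in $\mathcal Z$ arises from a sensor. To see this, write $Q$ as the average of finitely many matrices $v_jv_j^{\mathsf T}$ with $v_j\in\mathcal Z$. Then let $g(\xi,s)$ take the values $\pm v_j(s)/\omega(s)$ on intervals of equal length.

Give agent $\ell$ the sensor with

$$
Q_\ell=z_1z_1^{\mathsf T}+\theta\big(I-\mathbb 1\mathbb 1^{\mathsf T}/S\big),
$$

and let the other agents have uninformative sensors. Let $\Pi$ be the orthogonal projector onto $\omega^\perp$. At $\theta=0$, we have $R=\frac{\beta^2}K\sum_{n\le N}p_nz_n(z_n-\gamma z_{n+1})^{\mathsf T}$. Consequently,

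$$
\operatorname{tr}(\Pi R\Pi)=\frac{2\beta^2}K\Big(F(u)+\frac1m\sum_{n=1}^Np_n\vartheta^{2n}\Big),\qquad h_0^{\mathsf T}Rh_0=\frac{4\beta^2}KF(u).
$$

Both quantities are negative for large $m$. Fix such an $m$, and then fix $\theta>0$ so small that they remain negative. Because $\theta>0$, condition (3) holds both for $\phi(\mu)=\mu$ and for $\phi(\mu)=h_0^{\mathsf T}\mu$.

For $\phi(\mu)=\mu$, Lemma 5 shows that $A$ has an eigenvalue with negative real part. For $\phi(\mu)=h_0^{\mathsf T}\mu$, we have $A=\varepsilon^2(h_0^{\mathsf T}Rh_0+o(1))<0$.

Finally, use the independent uniform rewards of Lemma 2(b). The value function is the constant $1/(2(1-\gamma))$, which the features $\phi(\mu)=\mu$ represent exactly. Lemmas 2(b) and 3 prove divergence. For the almost sure claim, Lemma 3 and the Borel–Cantelli lemma also give $|w_i^\star|\le i$ eventually. ∎

### D. Proof of Theorem 2

We drop the index $\ell$ from $p_{\ell,n}$ and $J_\ell$. By the spectral theorem, $p_n$ is the $n$th moment of a probability measure that has mass $1/K$ at $1$ and is otherwise supported on $[0,\lambda_2^2]$. Hence $b_n=p_n/p_{n+1}$ is at least one, and it is nonincreasing for $n\ge0$ by the Cauchy–Schwarz inequality. Also, for $n\ge1$,

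$$
0\le Kp_n-1\le\lambda_2^{2(n-1)}(Kp_1-1),\qquad p_1=\sum_kc_{\ell k}^2\ge\max\{c_{\ell\ell}^2,1/d_\ell\}. \tag{14}
$$

By the Perron–Frobenius theorem, the largest eigenvalues of the leading sections of $J$ increase strictly to $\|J\|$. Thus $\gamma\le\gamma_\ell$ holds exactly when all leading sections of $I-\gamma J$ are positive definite. This is equivalent to positivity of all pivots in (7).

In that case, $t_n\in(0,1]$ and $\gamma^2b_n=4t_n(1-t_{n+1})$. Multiplying these identities gives

$$
\gamma^{2N}\frac{p_1}{p_{N+1}}=4(1-t_{N+1})\prod_{n=2}^N4t_n(1-t_n)\le4(1-t_{N+1}). \tag{15}
$$

**Part (a).** The norm of $J$ is at most twice its largest entry. Hence $\|J\|\le\sqrt{b_1}\le\sqrt{b_0}=p_1^{-1/2}$, and (14) gives the lower bounds. For the upper bound, apply (15) at $\gamma=\gamma_\ell$. By (14), $p_{N+1}/p_1\le d_\ell/K+\lambda_2^{2N}$.

**Part (b).** Take $\gamma=1$ in (7). If $\gamma_\ell=1$, then

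$$
4t_n(1-t_{n+1})=b_n\ge1\ge4t_n(1-t_n).
$$

So $t_n$ decreases to a limit $t$ with $4t(1-t)\ge1$, which forces $t=1/2$. Letting $N\to\infty$ in (15) yields $Kp_1\le2$. By (14), $d_\ell\ge K/2$.

Conversely, assume $Kp_1\le2-4\lambda_2^2$. Since $Kp_1\ge1$, we have $\lambda_2^2\le1/4$. Writing $t_n=\frac12+e_n$ turns (7) into

$$
e_{n+1}=\frac{2e_n-(b_n-1)}{2(1+2e_n)} .
$$

We claim that $\lambda_2^{2(n-1)}\le e_n\le1/2$ for $n\ge2$. For $n=2$, this follows from $e_2=(2-b_1)/4$ and $1\le b_1\le Kp_1$. If the claim holds at $n$, then (14) gives $0\le b_n-1\le Kp_n-1\le e_n$. Hence $1/2\ge e_{n+1}\ge e_n/4\ge\lambda_2^{2n}$. All pivots are positive, so $\gamma_\ell=1$.

**Part (c).** Here $Kp_1=K/d\to1/q$, so the case $q>1/2$ follows from part (b).

In general, (14) gives $b_1\to1/q$ and $\sup_{n\ge2}b_n\to1$, uniformly over the agents. Thus $J$ converges in norm to the Jacobi matrix with $b_1=1/q$ and $b_n=1$ for $n\ge2$.

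For this limit and $\gamma\le1$, we have $t_2=1-\gamma^2/(4q)$. The later pivots follow the increasing map $t\mapsto1-\gamma^2/(4t)$, whose fixed points are $t_\pm=\frac12(1\pm\sqrt{1-\gamma^2})$. The orbit stays positive exactly when $t_2\ge t_-$. Since $t_+t_-=\gamma^2/4$ and $t_++t_-=1$, this condition is $t_-\le q$. For $q\le1/2$, it is equivalent to $\gamma\le2\sqrt{q(1-q)}$.

For existence, take $K$ odd and form a random circulant graph on $\mathbb Z_K$. Include the difference $0$, and include each pair of differences $\{j,-j\}$ independently with probability $q$. The degree has mean $1+q(K-1)$, and every other adjacency eigenvalue has mean $1-q$. Each is a sum of independent bounded terms. By Hoeffding's inequality and a union bound, all deviations are $O(\sqrt{K\log K})$ with positive probability. Hence $d\sim qK$ and $\lambda_2\to0$. The construction also works for $q=K^{-1/4}$. ∎

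### E. Proof of Corollaries 1 and 2

For every fixed $N$, Theorem 2(a) gives

$$
\min_kc_{kk}\le\gamma^\star\le2^{1/N}\big(\lambda_2+(\min_kd_k/K)^{1/(2N)}\big).
$$

Taking the limit along the sequence, and then $N\to\infty$, proves the bounds in Corollary 1. For sharpness, let $C'$ be the uniform weight matrix of the circulant graph above with $q=K^{-1/4}$. Put $C=\theta I+(1-\theta)C'$. Its self-weights and its $\lambda_2$ both tend to $\theta$, so $\gamma^\star\to\theta$.

For Corollary 2, the neighborhoods of $C^m$ have at most $\Delta^m$ elements, and its second eigenvalue modulus is $\lambda_2^m$. Moreover, $K\sum_k[C^m]_{\ell k}^2\le1+K\lambda_2^{2m}$. Apply Theorem 2(a) with $N=1$, and Theorem 2(b). ∎

### F. Proof of Theorem 3 and Lemma 3

**Theorem 3(a).** We work in stationarity. For a unit vector $w$, define $\bar f$ and $v$ as in (12), and define random vectors in $\mathbb R^K$ by

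$$
f_k=w^{\mathsf T}\phi(\mu_{k,i}),\qquad f_k^+=w^{\mathsf T}\phi(\eta_{k,i+1}),\qquad f_k'=w^{\mathsf T}\phi(\mu_{k,i+1}).
$$

Use the inner product $\langle f,f^+\rangle=\frac1K\sum_k\mathbb Ef_kf_k^+$ and its norm $\|\cdot\|_*$. Then

$$
w^{\mathsf T}Aw=\|f\|_*^2-\gamma\langle f,f^+\rangle .
$$

All remainders below are uniform in $w$. By (4),

$$
f'=C\big(f^++\varepsilon\beta\operatorname{col}\{v^{\mathsf T}\nu_\ell(\xi_{\ell,i+1})\}_\ell\big)+o(\varepsilon). \tag{16}
$$

Given $\mathcal F_{i+1}$, each $\nu_\ell(\xi_{\ell,i+1})$ has mean $O(\varepsilon)$. Thus $\mathbb E[f'|\mathcal F_{i+1}]=Cf^++o(\varepsilon)$. Let $P$ be the orthogonal projector onto the range of $C$. Jensen's inequality and stationarity give

$$
\sigma\|Pf^+\|_*\le\|Cf^+\|_*\le\|f\|_*+o(\varepsilon).
$$

Equation (16) at the previous time shows that $(I-P)f=o(\varepsilon)$. Since $P\mathbb 1=\mathbb 1$, we also have $(I-P)f^+=O(\varepsilon)$. Hence $\langle f,f^+\rangle=\langle f,Pf^+\rangle+o(\varepsilon^2)$, and

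$$
w^{\mathsf T}Aw\ge\Big(1-\frac\gamma\sigma\Big)\|f\|_*^2-o(\varepsilon)\|f\|_*-o(\varepsilon^2). \tag{17}
$$

Now $\|f\|_*\ge|\bar f|-O(\varepsilon)$. By Lemma 4, we also have

$$
\|f\|_*^2\ge\tfrac1K\textstyle\sum_k\operatorname{Var}f_k\ge\varepsilon^2\big(v^{\mathsf T}\Sigma v-o(1)\big).
$$

Inequality (12) uses only (3), so it holds here too. At least one of $\bar f^2$ and $v^{\mathsf T}\Sigma v$ is therefore at least $c_1/2$, which gives $\|f\|_*\ge c\varepsilon$. By (17), $A+A^{\mathsf T}\succ0$ for small $\varepsilon$.

**Lemma 3.** Apply the same argument to the baseline, for which $C=1$ and $\sigma=1$. The matrix $\Sigma$ becomes $\sum_k\sum_{j\ge0}T^jQ_k(T^j)^{\mathsf T}$, so (12) again follows from (3). The mean matrix of the baseline thus has positive definite symmetric part for every $\gamma<1$. The one-agent case of Lemma 2(a) proves Lemma 3. Together with Lemma 2(a) for the network, this also completes Theorem 3(a).

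**Theorem 3(b).** Let $C\zeta=\lambda\zeta$, with $0<\lambda<\gamma$ and $\frac1K\sum_k\zeta_k^2=1$. Then $\sum_k\zeta_k=0$. Take two states and

$$
\omega=(\tfrac12,\tfrac12)^{\mathsf T},\qquad T=\omega\mathbb 1^{\mathsf T},\qquad z=(1,-1)^{\mathsf T},\qquad Q_k=\theta zz^{\mathsf T}\ \text{ for all }k,
$$

with $\theta>0$. Condition (3) holds for $\phi(\mu)=\mu$. The actions are $\pm1$, and

$$
E^a=G(a)\,z\mathbb 1^{\mathsf T},\qquad G(a)=\sum_j\zeta_j\prod_{\ell\in\mathcal N_j}a_\ell\prod_{\ell\notin\mathcal N_j}(1-a_\ell).
$$

Choose Lipschitz policies that play $+1$ near $\omega$ and are uniform at the two point masses. For small $\varepsilon$, every agent always plays $+1$.

The polynomial $G$ is multilinear, and the redrawn actions in the local model have mean zero. Agent $k$ therefore evaluates $G$ at the indicator vector of $\mathcal N_k$. The neighborhoods are distinct, so the result is $\zeta_k$. Thus $y_{k,i+1}=\zeta_kz$ exactly, and (4) gives

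$$
x_{k,i}=\lambda\zeta_kz+\beta\sum_\ell c_{\ell k}\nu_\ell(\xi_{\ell,i})+O(\varepsilon)\qquad(i\ge1).
$$

The network averages of the means of $x_{k,i}$ and $y_{k,i+1}$ tend to zero. The matrix $R$ of Lemma 5 is

$$
R=\Big[\lambda(\lambda-\gamma)+\frac{\theta\beta^2}K\sum_\ell p_{\ell,1}\Big]zz^{\mathsf T}.
$$

The bracket is negative for small $\theta$, and $z\perp\omega$. With independent uniform rewards, Lemmas 5, 2(b) and 3 prove divergence. ∎

### G. Auxiliary Results

**Lemma 4 (Belief covariance).** *Let $\Sigma$ be given by (11). In stationarity, as $\varepsilon\to0$,*

$$
\tfrac1K\textstyle\sum_k\operatorname{Cov}(x_{k,i})\succeq\Sigma-o(1)I .
$$

*In a passive family, $\mathbb Ex_{k,i}\to0$ and $\frac1K\sum_k\mathbb Ex_{k,i}x_{k,i}^{\mathsf T}\to\Sigma$. The same statements hold for the baseline, with $\sum_k\sum_{j\ge0}T^jQ_k(T^j)^{\mathsf T}$ in place of $\Sigma$.*

*Proof.* Extend the stationary process to negative times. All terms in (4), including the remainders, lie in $\mathcal Z$, where $T$ contracts. Iterating gives $x_{k,i}=x^{\rm obs}_k+x^{\rm act}_k+O(\varepsilon)$, with

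$$
x_k^{\rm obs}=\beta\sum_{n\ge1}\sum_\ell[C^n]_{\ell k}T^{n-1}\nu_\ell(\xi_{\ell,i+1-n}),\qquad x_k^{\rm act}=\sum_{n\ge1}\sum_\ell[C^n]_{\ell k}T^{n-1}E_\ell^{a_{i-n}}\omega .
$$

Both series converge geometrically, uniformly in $\varepsilon$. In a passive family, $x_k^{\rm act}=0$.

Given the past, the law of each observation vector is within $O(\varepsilon)$ of the uniform law in total variation. For Lipschitz policies, the conditional law of each joint action is likewise within $O(\varepsilon)$ of $\prod_k\pi_k(\cdot|\omega)$. On any fixed time window, the inputs to the two series therefore become independent as $\varepsilon\to0$.

Consequently, $\mathbb Ex_k^{\rm obs}\to0$ and $\operatorname{Cov}(x_k^{\rm obs},x_k^{\rm act})\to0$. Since $\sum_k[C^n]_{\ell k}^2=p_{\ell,n}$, we also get $\frac1K\sum_k\operatorname{Cov}(x_k^{\rm obs})\to\Sigma$. The claims follow because $\operatorname{Cov}(x_k^{\rm act})\succeq0$. The proof for the baseline uses the substitutions in Lemma 1. ∎

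**Lemma 5 (Trace test).** *Let $\phi(\mu)=\mu$. Suppose that, in stationarity and as $\varepsilon\to0$, the averages $\frac1K\sum_k\mathbb Ex_{k,i}$ and $\frac1K\sum_k\mathbb Ey_{k,i+1}$ tend to zero, and*

$$
\tfrac1K\textstyle\sum_k\mathbb E\,x_{k,i}(x_{k,i}-\gamma y_{k,i+1})^{\mathsf T}\to R .
$$

*Let $\Pi$ be the orthogonal projector onto $\omega^\perp$. If $\operatorname{tr}(\Pi R\Pi)<0$, then $A$ has an eigenvalue with negative real part for all small $\varepsilon$.*

*Proof.* In an orthonormal basis that begins with $\omega/\|\omega\|$,

$$
A=\begin{bmatrix}(1-\gamma)\|\omega\|^2+o(1)&o(\varepsilon)\\ o(\varepsilon)&\varepsilon^2\big(R_\perp+o(1)\big)\end{bmatrix},
$$

where $R_\perp$ is the compression of $R$ to $\omega^\perp$. Dividing the last $S-1$ rows and columns by $\varepsilon$ shows that

$$
\varepsilon^{-2(S-1)}\det(A-\varepsilon^2tI)\to(1-\gamma)\|\omega\|^2\det(R_\perp-tI),
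$$

locally uniformly in $t\in\mathbb C$. The trace of $R_\perp$ is negative, so the limit has a zero in the open left half-plane. By Hurwitz's theorem, so does the left-hand side for all small $\varepsilon$. ∎
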